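# Stalling of Mehrotra-Type Predictor-Corrector Algorithms for Semidefinite Programming: Examples for Every Step Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis showed that a corrector direction can stop a primal-dual interior point algorithm from converging, using an algorithm and starting points chosen for the purpose. We prove that two algorithms used in semidefinite programming solvers can fail, in exact arithmetic, on strictly feasible problems.

The first is the published algorithm of the solver SDPB, run from its standard starting point. Given a positive lower bound on the centring parameter, we exhibit an open set of constraint matrices, for linear programs with two dual variables, on which the algorithm never attains dual feasibility. This holds for every right-hand side and cost vector, every fraction of the step to the boundary, and all sufficiently large starting scales.

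The second is Mehrotra's algorithm with the HKM direction. For every fraction in $(0,1)$, and for either a common stepsize or separate ones, we construct a semidefinite program on which it stalls from a suitable dual infeasible starting point, under any continuous centring rule with values in $[0,1]$.

## 1 Introduction

Many interior point solvers for Semidefinite Programming (SDP), including CSDP [1], SDPT3 [16] and SDPB [15], combine three ingredients: the HKM direction [4, 6, 9], the predictor-corrector technique of Mehrotra [8], and steps that cover a fraction $\tau$ of the distance to the boundary of the cone. The convergence theory of infeasible methods [5, 18] assumes instead that the iterates are kept near the central path. It is natural to ask whether this safeguard can be replaced by the precautions available to a user, namely a large, perfectly centred starting point or a cautious value of $\tau$.

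For Linear Programming (LP), Cartis [2] introduced the Primal-Dual Corrector (PDC) algorithm, in which the corrector is computed from a centred Newton direction. She proved that it can fail for every choice of stepsizes, when started at suitable feasible points away from the central path. Her example does not apply to Mehrotra's Predictor-Corrector (MPC) algorithm, whose predictor has no centring term, but she argued that long correctors were unlikely to be always harmless there. Salahi, Peng and Terlaky [14] showed that a variant of the MPC algorithm may need very short steps to stay in a neighbourhood of the central path. For SDP, Muramatsu [10] and Muramatsu and Vanderbei [11] gave examples on which affine scaling algorithms, including one with the HKM direction, converge to nonoptimal points. Those algorithms have neither centring nor a corrector. Stalling at an infeasible point is known for nonconvex problems [17].

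We show that each of the two precautions can be insufficient. Our first result starts from the observation that SDPB, an arbitrary-precision solver written for the conformal bootstrap, centres its predictor for as long as the iterate is infeasible [15, Section 2.4.4]. In that phase it is essentially an infeasible PDC algorithm. We prove that a single iteration from the standard starting point can lead it into a region from which no choice of stepsizes escapes (Theorem 3.1). Given a positive lower bound on the centring parameter, one open set of constraint matrices serves for all $\tau\in(0,1)$, all right-hand sides and costs, and all sufficiently large starting scales.

The obvious repair is to remove the centring from the predictor, which gives the MPC algorithm as described for SDPT3. Our second result is that, with the HKM direction, this algorithm is not globally convergent for any $\tau\in(0,1)$, even when the primal and dual stepsizes are equal (Theorem 4.1). Here the problem depends on $\tau$, and the starting point is dual infeasible and specially chosen. The failure is driven by an off-diagonal block of the corrector that has no counterpart in LP.

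Section 2 describes the algorithms, and Sections 3 and 4 give the two examples. Section 5 discusses their causes and scope. The algebraic construction behind the second example is in Appendix A.

## 2 The predictor-corrector algorithms

**The framework.** We consider the pair

$$\min_X\ C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0,\tag{P}$$

$$\max_{y,S}\ b^\top y\quad\text{subject to}\quad \mathcal A^*y+S=C,\quad S\succeq0.\tag{D}$$

The matrices are symmetric of order $n$, $C\bullet X:=\operatorname{tr}(CX)$, and the linear map $\mathcal A$ is onto. A problem is *strictly feasible* if it has a positive definite feasible matrix. When both problems are strictly feasible, both have solutions and there is no duality gap. We write $\operatorname{sym}M:=(M+M^\top)/2$.

Let $X,S\succ0$. The *HKM direction with right-hand side* $G$ is the unique solution of

$$\mathcal A\,dX=b-\mathcal AX,\qquad \mathcal A^*dy+dS=C-\mathcal A^*y-S,\qquad dX+\operatorname{sym}(X\,dS\,S^{-1})=\operatorname{sym}(GS^{-1}).\tag{2.1}$$

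**The iteration.** Both algorithms have the following form, with parameters $\beta\in[0,1)$ and $\tau\in(0,1)$.

At the iterate $(X,y,S)=(X^k,y^k,S^k)$, with $\mu=\mu^k:=X\bullet S/n$, do:

*Step 1:* Compute the predictor $(dX',dy',dS')$ from (2.1) with $G=\beta\mu I-XS$.

*Step 2:* Choose $\sigma=\sigma^k$, and compute $(dX,dy,dS)$ from (2.1) with $G=\sigma\mu I-XS-dX'dS'$.

*Step 3:* Compute the *separate stepsizes*

$$\theta_p:=\frac{\tau}{\max\{\tau,\lambda_{\max}(-X^{-1}dX)\}},\qquad \theta_d:=\frac{\tau}{\max\{\tau,\lambda_{\max}(-S^{-1}dS)\}}.\tag{2.2}$$

If a *common stepsize* is used, replace both by their minimum.

*Step 4:* Set $X^{k+1}:=X+\theta_p\,dX$ and $(y^{k+1},S^{k+1}):=(y,S)+\theta_d(dy,dS)$. $\diamond$

Formula (2.2) is the fraction $\tau$ of the step to the boundary, truncated at one. Each iteration multiplies the dual residual $C-\mathcal A^*y-S$ by $1-\theta_d$.

**The SDPB algorithm** [15, Section 2.4.4] starts at $(\Omega_pI,0,\Omega_dI)$, where $\Omega_p,\Omega_d>0$, and uses separate stepsizes. Whenever some component of the dual residual exceeds a tolerance $\epsilon$ in absolute value, it uses a fixed $\beta\in(0,1)$ and sets

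$$r:=\frac{(X+dX')\bullet(S+dS')}{X\bullet S},\qquad \sigma:=\begin{cases}\max\{\beta,r^2\},&r<1,\\ r,&r\ge1.\end{cases}\tag{2.3}$$

Its rules for feasible iterates will never be invoked. We apply the algorithm to LP problems, which are the polynomial matrix programs of [15] with $1\times1$ matrices of degree zero. For these, the matrices called $X$ and $Y$ in [15] are diagonal and evolve exactly as $X$ and $S$ above.

**The MPC algorithm** has $\beta=0$. We call its centring rule *admissible* if, for each $k$, $\sigma^k$ is a continuous function of the iterate with values in $[0,1]$. Any prescribed sequence in $[0,1]$ is admissible. So is Mehrotra's rule capped at one,

$$\sigma:=\min\Big\{1,\Big(\frac{(X+\theta_p'dX')\bullet(S+\theta_d'dS')}{X\bullet S}\Big)^i\Big\},$$

where $i\ge1$ is fixed and $\theta_p',\theta_d'$ are the stepsizes (2.2) for the predictor.

## 3 An example of failure of the SDPB algorithm

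Consider the LP problem $\min\{c^\top x: Ax=b,\ x\ge0\}$ and its dual $\max\{b^\top y: A^\top y+s=c,\ s\ge0\}$. For a positive integer $N$, let $n:=N^4+3$ and

$$A_N:=\begin{pmatrix}0&-2N^2&N^2&1&1&1&\cdots&1\\[2pt] 1&0&0&-\dfrac1N-\dfrac{36}{N^2}&\dfrac1N&0&\cdots&0\end{pmatrix}\in\mathbb R^{2\times n}.\tag{3.1}$$

**Theorem 3.1** *There is an absolute constant $K$ with the following property. Let $\beta_0\in(0,1)$ and $N\ge K/\beta_0$. Then there are an open neighbourhood $\mathcal U$ of $A_N$ and a number $\Omega_0>0$ such that, whenever*

$$A\in\mathcal U,\quad b\in\mathbb R^2,\quad c\in\mathbb R^n,\quad \beta\in[\beta_0,1),\quad \tau\in(0,1),$$

$$\Omega_p>\Omega_0\|b\|_\infty,\qquad \Omega_d>\max\{\Omega_0\|c\|_\infty,\,2\epsilon\},$$

*the iterates of the SDPB algorithm satisfy*

$$\|c-A^\top y^k-s^k\|_\infty\ge\Omega_d/2\quad\text{and}\quad\mu^k\ge\mu^0,\qquad\text{for all }k\ge0.\tag{3.2}$$

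*This remains true if, after the first iteration, the stepsizes are arbitrary numbers in $(0,1]$ that keep $x^k$ and $s^k$ positive. If $c>0$, both problems are strictly feasible.*

We prove the theorem with two lemmas. The first shows that the initial corrector increases $\mu$ by a factor of order $N^2$, while $x_1s_1$ changes only by a bounded factor. The second shows that all later correctors then push both $x_1$ and $s_1$ towards zero.

Products of vectors are componentwise, and $e:=(1,\dots,1)^\top$. Write $\hat x:=x+dx$ and $\hat s:=s+ds$, with primes for the predictor. Both directions are determined by a system

$$A\hat x=b,\qquad \hat s\in c+\operatorname{range}(A^\top),\qquad s\hat x+x\hat s=g.\tag{3.3}$$

Since $dx'ds'=\hat x'\hat s'-\beta\mu e$, the right-hand sides in Steps 1 and 2 are

$$g'=\beta\mu e+xs\qquad\text{and}\qquad g=(\sigma+\beta)\mu e+xs-\hat x'\hat s'.\tag{3.4}$$

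Dividing $(x,b)$ by $\Omega_p$ and $(y,s,c,\epsilon)$ by $\Omega_d$ leaves the iteration unchanged. We may therefore assume that $x^0=s^0=e$, that $\epsilon<1/2$, and that the data are *close*. By this we mean that $(A,b,c)$ lies in a sufficiently small neighbourhood of $(A_N,0,0)$, which may depend on $N$ but not on $\beta$ or $\tau$. In this section, all constants in $O(\cdot)$ terms are absolute.

### 3.1 The first iteration

**Lemma 3.2** *Let $\kappa:=(1+\beta)^2/216$. For large $N$ and close data, the first iteration has $\theta_p=1$ and $\theta_d=O(N^{-4})$, and it gives*

$$x^1_1=252\kappa+O(N^{-1}),\qquad x^1_2=10\kappa N^4+O(N^2),\qquad x^1_3=13\kappa N^4+O(N^2),$$

$$x^1_j=7\kappa N^2+O(1)\quad(j\ge4),$$

$$s^1_2=1+2\tau+O(N^{-2}),\qquad s^1_3=1-\tau,\qquad s^1_j=1+O(N^{-2})\quad(j\ne2,3).$$

**Proof.** First let the data be $(A_N,0,0)$. By (3.3), $\hat s=A_N^\top\lambda$ and $\hat x=g-\hat s$, where $A_NA_N^\top\lambda=A_Ng$ and

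$$A_NA_N^\top=\begin{pmatrix}6N^4&-36N^{-2}\\-36N^{-2}&1+O(N^{-2})\end{pmatrix}.$$

For the predictor, $g'=(1+\beta)e$, so $\lambda_1'=(1+\beta)/6+O(N^{-2})$ and $\lambda_2'=O(1)$. Hence

$$\hat s_2'=-\tfrac13(1+\beta)N^2+O(1),\qquad \hat s_3'=\tfrac16(1+\beta)N^2+O(1),$$

and the other components of $\hat s'$ are $O(1)$. The vectors $\hat x'$ and $\hat s'$ are orthogonal, so $r=0$ and $\sigma=\beta$.

Now (3.4) gives $g_2=24\kappa N^4+O(N^2)$, $g_3=6\kappa N^4+O(N^2)$, and $g_j=O(1)$ otherwise. The two components of $A_Ng$ are $-42\kappa N^6+O(N^4)$ and $O(1)$. Thus $\lambda_1=-7\kappa N^2+O(1)$ and $\lambda_2=O(1)$, and

$$\hat s_1=O(1),\quad \hat s_2=14\kappa N^4+O(N^2),\quad \hat s_3=-7\kappa N^4+O(N^2),\quad \hat s_j=-7\kappa N^2+O(1)\ \ (j\ge4).$$

For $j\ge2$, the component $\hat x_j=g_j-\hat s_j$ has the value stated for $x_j^1$. The second row of $A_N\hat x=0$ gives

$$\hat x_1=\frac{36\,\hat x_4}{N^2}+\frac{\hat x_4-\hat x_5}{N}=252\kappa+O(N^{-1}).$$

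The directions do not involve $\tau$, and they are continuous in the data and in $\beta\in[0,1]$. These estimates therefore also hold for close data.

Since $252\kappa\ge7/6$, we have $dx>0$ for large $N$, so $\theta_p=1$ and $x^1=\hat x$. The most negative component of $ds$ is $ds_3$, so $\theta_d=\tau/|ds_3|$. The formulae for $s^1$ follow. $\square$

### 3.2 The later iterations

We introduce the scaled variables

$$\tilde x:=\Big(\frac{x_1}{N},\frac{x_2}{N^4},\frac{x_3}{N^4},\frac{x_4}{N^2},\dots,\frac{x_n}{N^2}\Big),\qquad \tilde s:=\Big(\frac{s_1}N,s_2,\dots,s_n\Big),$$

and scale the directions in the same way. Let $\mathcal R$ be the region in which $0<\tilde x_1,\tilde s_1\le5/N$ and

$$\tfrac1{100}\le\tilde x_j\le1\ \ (j\ge2),\qquad 0\le\tilde s_3\le4,\qquad \tfrac12\le\tilde s_j\le4\ \ (j\ge2,\ j\ne3).\tag{3.5}$$

Allowing $\tilde s_3=0$ makes the estimates uniform as $\tau\to1$.

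**Lemma 3.3** *Let $N\ge K/\beta_0$ with $K$ sufficiently large, let $\beta\in[\beta_0,1)$, and let the data be close. At any iterate in $\mathcal R$, the direction computed with the rule (2.3) satisfies*

$$d\tilde x_1<0,\qquad d\tilde s_1\le-1,\qquad \|d\tilde x\|_\infty=O(|d\tilde x_1|),\qquad \|d\tilde s\|_\infty=O(|d\tilde s_1|).\tag{3.6}$$

**Proof.** We use scaled variables throughout and omit the tildes. The last equation of (3.3) keeps its form. In (3.4), the vector $\mu e$ is replaced by $\bar\mu\,(1,N^{-2},N^{-2},1,\dots,1)^\top$, where

$$\bar\mu:=\frac{\mu}{N^2}=\frac1n\Big(x_1s_1+N^2(x_2s_2+x_3s_3)+\sum_{j\ge4}x_js_j\Big)\in\Big[\frac1{300},\,5\Big].\tag{3.7}$$

We first solve (3.3) with the equation $s_1\hat x_1+x_1\hat s_1=g_1$ omitted, treating $\xi:=\hat x_1$ as a parameter. Put $\gamma:=1+\max_{j\ge2}|g_j|$. We claim that the solution is unique and that

$$\|(\hat x,\hat s)\|_\infty=O(|\xi|+\gamma),\qquad \hat s_1=h\xi+q,\qquad q=O(\gamma).\tag{3.8}$$

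Here $q$ does not depend on $\xi$, while $h$ depends on neither $\xi$ nor $g$ and lies between two positive absolute constants.

For the data $(A_N,0,0)$, put $t:=1+36/N$. The primal equations become

$$\hat x_3=2\hat x_2-N^{-4}\sum_{j\ge4}\hat x_j,\qquad \xi=t\hat x_4-\hat x_5,$$

and the dual equations say that, for some $u,v\in\mathbb R$,

$$\hat s=\big(v,\ -2u,\ u,\ N^{-2}u-tv,\ N^{-2}u+v,\ N^{-2}u,\ \dots,\ N^{-2}u\big).$$

Substitute $\hat x_j=(g_j-x_j\hat s_j)/s_j$ for $j\ne1,3$, and eliminate $\hat x_3$ by the first primal equation. The equation $s_3\hat x_3+x_3\hat s_3=g_3$ and the second primal equation then read

$$\left[\begin{pmatrix}x_3+4s_3x_2/s_2&0\\0&x_4/s_4+x_5/s_5\end{pmatrix}+O(N^{-1})\right]\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}0\\\xi\end{pmatrix}+O(\gamma),$$

where the last term does not involve $\xi$. By (3.5), the diagonal entries lie between positive absolute constants. This proves (3.8) for these data.

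In general, the solution is an affine function of $(\xi,g)$. Its coefficients depend continuously on the data and on the point of the compact set (3.5). Hence (3.8) holds for close data too.

We also need a bound on $r$. In unscaled variables, its numerator equals $c^\top\hat x'-b^\top(AA^\top)^{-1}A(c-\hat s')$. This is an affine function of $(\hat x',\hat s')$ whose coefficients tend to zero with $(b,c)$. For close data we therefore have

$$|r|\le N^{-1}\big(1+\|(\hat x',\hat s')\|_\infty\big).\tag{3.9}$$

Now restore the omitted equation. With $w:=s_1+hx_1=O(N^{-1})$, it gives

$$\xi=(g_1-x_1q)/w.\tag{3.10}$$

Put $\ell:=\beta\bar\mu/w$ and $\delta:=1/(\beta_0N)\le1/K$. Then $1/\ell=O(\delta)$.

For the predictor, $\gamma=O(1)$ and $g_1'=\beta\bar\mu+x_1s_1$. From (3.8) and (3.10),

$$\hat x_1'=\ell\,(1+O(\delta)),\qquad \hat s_1'=h\ell\,(1+O(\delta)),\qquad \|(\hat x',\hat s')\|_\infty=O(\ell).$$

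By (2.3) and (3.9), $\sigma\le1+r^2=O(\delta^2\ell^2)$. The right-hand side in Step 2 thus satisfies

$$g_1=-h\ell^2(1+O(\delta)),\qquad \gamma=O(\ell^2).$$

A second use of (3.8) and (3.10) yields

$$\hat x_1=-\frac{h\ell^2}{w}(1+O(\delta)),\qquad \hat s_1=-\frac{h^2\ell^2}{w}(1+O(\delta)),\qquad \|(\hat x,\hat s)\|_\infty=O\Big(\frac{\ell^2}{w}\Big).$$

Since $dx=\hat x-x$ and $ds=\hat s-s$, with $x,s$ positive and bounded, (3.6) follows when $K$ is large. $\square$

**Proof of Theorem 3.1.** We have $1/216\le\kappa\le1/54$. By Lemma 3.2, the first iterate lies in $\mathcal R$. It satisfies each bound in (3.5), other than $\tilde s_3\ge0$, with a margin of at least $1/100$.

Suppose that iterates $1,\dots,k$ lie in $\mathcal R$ and have dual residuals of norm at least $1/2>\epsilon$. Then Lemma 3.3 applies to each of them. The components $\tilde x_1$ and $\tilde s_1$ decrease and stay positive, so (3.6) gives telescoping sums:

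$$\sum_{i=1}^k\|\tilde x^{i+1}-\tilde x^i\|_\infty=O(\tilde x_1^1),\qquad \sum_{i=1}^k\|\tilde s^{i+1}-\tilde s^i\|_\infty=O(\tilde s_1^1),\qquad \sum_{i=1}^k\theta_d^i\le\tilde s_1^1.$$

All three bounds are $O(N^{-1})$, whatever the stepsizes. The bound $\tilde s_3\ge0$ holds by positivity, so iterate $k+1$ lies in $\mathcal R$. Its dual residual is

$$(c-e)\prod_{i=0}^k(1-\theta_d^i),$$

which has norm at least $1/2$ for large $N$ and close data. The same formula covers the initial point and the first iterate. Induction now proves the first part of (3.2). The second part follows from (3.7), which gives $\mu^k\ge N^2/300$ for $k\ge1$.

Finally, Lemma 3.2 with $b=0$ and $c=0$ provides a positive null vector of $A$. As $A$ has full row rank, the primal problem is strictly feasible for every $b$. If $c>0$, then $(y,s)=(0,c)$ is strictly feasible for the dual. $\square$

## 4 An example of failure of the MPC algorithm

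The predictor in Lemma 3.3 is long because of its centring term, so that argument gives nothing when $\beta=0$. In the next example the predictor is long because of dual infeasibility.

**Theorem 4.1** *Let $\tau\in(0,1)$, and choose either a common stepsize or separate stepsizes. There are strictly feasible problems (P) and (D) with the following property. For every admissible centring rule, there is a starting point, with $X^0,S^0\succ0$ and $X^0$ primal feasible, from which the MPC algorithm with the HKM direction behaves as follows:*

*(i) the stepsizes are summable;*

*(ii) $\mu^k$ and the norm of the dual residual are bounded away from zero;*

*(iii) the sequence $\{X^k\}$ is bounded, and none of its limit points solves (P).*

We derive a limiting form of the iteration for nearly singular $S$, find an orbit of it that repeats up to a permutation and a contraction, and show that a true orbit follows this one. Contracting symmetric orbits were used by Mascarenhas [7] in his example for affine scaling in LP.

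### 4.1 The limiting iteration

Partition the matrices into $2\times2$ blocks. Let $\mathcal Z$ be the space of symmetric matrices whose $(1,1)$ block is zero, and let $M^\flat$ be the orthogonal projection of $M$ onto $\mathcal Z$. Our problems will have $L:=\ker\mathcal A\subset\mathcal Z$. We consider primal feasible iterates with

$$S=\begin{pmatrix}B&0\\0&0\end{pmatrix}+\varepsilon W,\qquad W=\begin{pmatrix}0&V\\V^\top&T\end{pmatrix},\qquad B,T\succ0,\tag{4.1}$$

where $\varepsilon>0$ is small. Put $\Pi:=\operatorname{diag}(0,T^{-1})$. Define $P',P\in L$ and $Q',Q\in\mathcal Z$ by

$$Q'-C\perp L,\qquad P'+\operatorname{sym}(XQ'\Pi)=0,\tag{4.2}$$

$$Q\perp L,\qquad P+\operatorname{sym}(XQ\Pi)=-\operatorname{sym}(P'Q'\Pi).\tag{4.3}$$

These are square linear systems in $\mathcal Z$, and they are nonsingular. Indeed, the inner product of the homogeneous equation with $Q$ gives $\operatorname{tr}(QXQ\Pi)=0$. Hence $Q\Pi=0$, so $Q=0$ and $P=0$.

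Let $\lambda_p:=\lambda_{\max}(-X^{-1}P)$ and $\lambda_d:=\lambda_{\max}(-T^{-1}Q_{22})$. The *limiting iteration* is

$$X^+:=X+\vartheta_pP,\qquad W^+:=W+\vartheta_dQ.\tag{4.4}$$

Here $(\vartheta_p,\vartheta_d):=(\tau/\lambda_p,\tau/\lambda_d)$ for separate stepsizes, and $\vartheta_p=\vartheta_d:=\tau/\max\{\lambda_p,\lambda_d\}$ for a common one.

**Lemma 4.2** *For each $\tau\in(0,1)$ and each of the two stepsize rules, there are a subspace $L\subset\mathcal Z$, matrices $C\in\mathcal Z$, $X_*\succ0$ and $W_*\in\mathcal Z$ with $T_*\succ0$, a number $\rho\in(0,1)$, and a map $\phi$, given by conjugation with a permutation matrix that respects the partition, such that:*

*(a) $\phi L=L$ and $\phi C-C\perp L$, but $C\not\perp L$;*

*(b) at $(X_*,W_*)$ we have $X_*+P=\phi X_*$ and $W_*+Q=\rho\,\phi W_*$;*

*(c) at this point $\lambda_p=\tau$ is a simple eigenvalue. For a common stepsize $\lambda_d<\tau$, and for separate stepsizes $\lambda_d=\tau$ is a simple eigenvalue.*

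**Proof.** See Appendix A. $\square$

Choose $\mathcal A$ onto with kernel $L$, and put $b:=\mathcal AX_*$. Then (P) is strictly feasible. By (b), $W_*=-\sum_{j\ge0}\rho^j\phi^jQ$, which is orthogonal to $L$. For large $t$, the matrix $\operatorname{diag}(tI,0)+W_*$ is therefore a positive definite element of $L^\perp=\operatorname{range}\mathcal A^*$. Adding a large multiple of it to $C$ shows that (D) is strictly feasible.

By (a), the map (4.4) commutes with $\phi$. By (c), it is smooth near each of the finitely many points $(\phi^jX_*,\phi^jW_*)$, and $\vartheta_p=\vartheta_d=1$ at these points.

**Lemma 4.3** *Let $X$ be primal feasible, and let $(X,W)$ lie in a sufficiently small fixed neighbourhood of one of the points $(\phi^jX_*,\phi^jW_*)$. Let $\frac12I\preceq B\preceq2I$ and $\sigma\in[0,1]$. Uniformly as $\varepsilon\to0$, one MPC iteration has stepsizes $O(\varepsilon^2)$ and gives*

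$$X^{\rm new}=X^++O(\sqrt\varepsilon),\qquad (S^{\rm new})^\flat=\varepsilon\big(W^++O(\sqrt\varepsilon)\big),\qquad B^{\rm new}=B+O(\varepsilon).$$

**Proof.** By block inversion, both $\varepsilon S^{-1}$ and the first block column of $S^{-1}$ are smooth at $\varepsilon=0$. At $\varepsilon=0$ we have $\varepsilon S^{-1}=\Pi$ and $(S^{-1})_{11}=B^{-1}$.

Consider a system

$$U\in L,\qquad Y\in R+O(\varepsilon)+L^\perp,\qquad U+\operatorname{sym}(XYS^{-1})=\varepsilon^{-1}G_0+O(1),\tag{4.5}$$

with $R,G_0\in\mathcal Z$ bounded. Keep the $(1,1)$ block of the last equation, in which $U$ does not occur, and multiply the other blocks by $\varepsilon$. This gives a square system for $(\varepsilon U,Y)$ whose coefficients are smooth at $\varepsilon=0$ and whose right-hand side is bounded.

This system is nonsingular at $\varepsilon=0$. For a solution of its homogeneous form, the argument after (4.3) shows that the first unknown and $Y^\flat$ vanish. The $(1,1)$ block then reads $\operatorname{sym}(X_{11}Y_{11}B^{-1})=0$, and taking the inner product with $Y_{11}$ gives $Y_{11}=0$.

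It follows that $Y=O(1)$ in (4.5). Moreover, $(\varepsilon U,Y^\flat)$ is within $O(\varepsilon)$ of the solution $(P_0,Q_0)\in L\times\mathcal Z$ of

$$Q_0-R\perp L,\qquad P_0+\operatorname{sym}(XQ_0\Pi)=G_0.$$

Both dual directions of the algorithm lie in $C-S+L^\perp=C-\varepsilon W+L^\perp$. The predictor thus solves (4.5) with $R=C$ and $G_0=0$, so

$$\varepsilon\,dX'=P'+O(\varepsilon),\qquad (dS')^\flat=Q'+O(\varepsilon),\qquad dS'=O(1).$$

Consequently $dX'dS'S^{-1}=\varepsilon^{-2}P'Q'\Pi+O(\varepsilon^{-1})$, whereas $\sigma\mu S^{-1}=O(\varepsilon^{-1})$. The pair $(\varepsilon\,dX,\varepsilon\,dS)$ therefore solves (4.5) with $R=0$ and $G_0=-\operatorname{sym}(P'Q'\Pi)$. This gives

$$\varepsilon^2dX=P+O(\varepsilon),\qquad \varepsilon\,dS^\flat=Q+O(\varepsilon),\qquad \varepsilon\,dS=O(1).$$

Congruence with $\operatorname{diag}(I,\varepsilon^{-1/2}I)$ takes $S$ to $\operatorname{diag}(B,T)+O(\sqrt\varepsilon)$, and $\varepsilon^2dS$ to $\operatorname{diag}(0,Q_{22})+O(\sqrt\varepsilon)$. The two eigenvalues in (2.2) are hence

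$$\varepsilon^{-2}\big(\lambda_p+O(\varepsilon)\big)\qquad\text{and}\qquad\varepsilon^{-2}\big(\max\{0,\lambda_d\}+O(\sqrt\varepsilon)\big).$$

By (c), the stepsizes are $\varepsilon^2(\vartheta_p+O(\sqrt\varepsilon))$ and $\varepsilon^2(\vartheta_d+O(\sqrt\varepsilon))$. The assertions follow. $\square$

### 4.2 The choice of starting point

The limiting orbit need not be stable. We select the starting point by the Lyapunov–Perron method [13], using Brouwer's theorem because the centring rule is only assumed continuous.

**Proof of Theorem 4.1.** For $\eta=(X-X_*,W-W_*)\in L\times\mathcal Z$ near zero, define

$$F(\eta):=\big(\phi^{-1}X^+-X_*,\ \rho^{-1}\phi^{-1}W^+-W_*\big).$$

This map is smooth, takes values in $L\times\mathcal Z$, and satisfies $F(0)=0$.

Given small $\eta_0$ and $\varepsilon_0$, start the algorithm at the corresponding point (4.1), with $B=I$ and $y^0=0$. Put

$$\varepsilon_k:=\varepsilon_0\rho^k,\qquad W^k:=(S^k)^\flat/\varepsilon_k,\qquad \eta_k:=(\phi^{-k}X^k-X_*,\ \phi^{-k}W^k-W_*).$$

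Each $\eta_k$ is a continuous function of $\eta_0$. Suppose that $\eta_0,\dots,\eta_k$ lie in a small fixed neighbourhood of zero. By Lemma 4.3 and induction, the changes in $B$ sum to $O(\varepsilon_0)$, so that lemma continues to apply, and

$$\eta_{k+1}=F(\eta_k)+O\big(\sqrt{\varepsilon_0}\,\rho^{k/2}\big).\tag{4.6}$$

Choose $\lambda\in(\sqrt\rho,1)$ so that $J:=F'(0)/\lambda$ has no eigenvalue of modulus one. Split $L\times\mathcal Z$ into the stable and unstable subspaces of $J$. There are norms on these subspaces and a number $\gamma\in(0,1)$ with

$$\|J_s\|\le1-\gamma,\qquad \|J_u^{-1}\|\le(1+\gamma)^{-1}.$$

On the whole space we use the larger of the two norms.

Let $\xi_k:=\eta_k/(\nu\lambda^k)$ and $e_k:=\xi_{k+1}-J\xi_k$, where $\nu>0$. If $m_k:=\max_{j\le k}\|\xi_j\|\le2$, then (4.6) gives $\|e_k\|=O(\nu+\sqrt{\varepsilon_0}/\nu)$. Choose first $\nu$ and then $\varepsilon_0$ so small that this is at most $\gamma$. The vectors

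$$\bar e_k:=\max\{0,\min\{1,2-m_k\}\}\,e_k$$

are then continuous in $\xi_0$, and their norms never exceed $\gamma$. Hence

$$\xi_0\longmapsto-\sum_{j\ge0}J_u^{-j-1}\bar e_j^{\,u}$$

maps the unit ball of the unstable subspace continuously into itself. Let $\xi_0$ be a fixed point.

We show by induction that $m_k\le1$ for all $k$. If $m_k\le1$, then $\bar e_j=e_j$ for $j\le k$. Thus

$$\xi^u_{k+1}=-\sum_{j>k}J_u^{k-j}\bar e_j^{\,u},\qquad \|\xi_{k+1}^u\|\le\gamma\sum_{i\ge1}(1+\gamma)^{-i}=1,$$

and $\|\xi^s_{k+1}\|\le(1-\gamma)+\gamma=1$. Therefore $\|\eta_k\|\le\nu\lambda^k$ for all $k$.

Lemma 4.3 now applies on every iteration, which proves (i). We have $X^k\bullet S^k=(X_*)_{11}\bullet B^k+O(\varepsilon_k)$, with $B^k\succeq I/2$. The projection of the dual residual onto $L$ equals that of $C-\varepsilon_kW^k$, and $C\not\perp L$. For small $\varepsilon_0$, these two facts prove (ii). The limit points of $\{X^k\}$ are the positive definite matrices $\phi^jX_*$. The objective is not constant on $X_*+L$, so none of them is optimal. This proves (iii). $\square$

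**Remark** The proof is unchanged if the fraction on iteration $k\ge1$ is a continuous function of the previous stepsizes of the form $\tau+O(\theta_p^{k-1}+\theta_d^{k-1})$, since the extra error is absorbed in (4.6). This covers the rule $0.9+0.09\min\{\theta_p^{k-1},\theta_d^{k-1}\}$ of [16]. $\diamond$

## 5 Conclusions

### 5.1 The role of the corrector

In the first example the corrector acts in two ways. On the first iteration it is long, and an unrestricted primal step along it destroys the centrality of the starting point. Afterwards, the predictor tries to increase both factors of a small complementarity product, and the corrector reverses this attempt. The second effect is the one discovered by Cartis [2]. The first makes it reachable from the standard starting point.

In the second example the corrector is of order $\varepsilon^{-2}$ and the centring term is of order $\varepsilon^{-1}$. This is why the centring rule has no influence on the limiting iteration. With a common stepsize, identity (A.7) below shows that the small eigenvalues of $XS$ can keep shrinking only because of the off-diagonal block of the corrector.

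### 5.2 The scope of the examples

Our results concern the algorithms of Section 2 in exact arithmetic. Solver codes contain further heuristics, and we report no numerical experiments. Both examples are large, and we have not computed the constant $K$.

Theorem 3.1 holds on an open set of data, but its first iteration relies on separate stepsizes. Theorem 4.1 allows a common stepsize, but we do not claim that its starting points fill an open set or include a multiple of the identity. It makes no assertion about the Nesterov–Todd direction [12]. Neither theorem applies to methods that enforce a neighbourhood of the central path, or that weight or damp the corrector [2, 3, 14].

## A Appendix

This appendix proves Lemma 4.2. We first solve the matrix equations in (4.2) and (4.3) on single diagonal blocks. We then combine blocks so that the orthogonality conditions hold.

### A.1 Solutions on a single block

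Fix a period $p$ and a number $\rho\in(0,1)$. Indices are taken modulo $p$. A *track* consists of numbers $z_k>0$, $s_k>0$, $a_k\in\mathbb R$ and vectors $u_k,f_k$ of a common dimension, such that

$$|d_k|^2=D_k:=E_k-z_{k+1},\tag{A.1}$$

where

$$d_k:=u_{k+1}-u_k,\qquad q_k:=\rho s_{k+1}/s_k,\qquad E_k:=z_k(2-q_k+a_k^2)+2|f_k|^2.$$

Write $[v;t]:=\begin{pmatrix}0&v\\v^\top&t\end{pmatrix}$. To a track we associate the blocks

$$X_k:=\begin{pmatrix}I&u_k\\u_k^\top&z_k+|u_k|^2\end{pmatrix}\succ0,\qquad \Pi_k:=[0;1/s_k],$$

$$P_k':=[f_k;\ 2u_k^\top f_k-z_ka_k],\qquad Q_k':=s_k[-2f_k-a_ku_k;\ a_k],$$

$$P_k:=X_{k+1}-X_k,\qquad Q_k:=s_k[-2d_k-a_kf_k-(q_k-1)u_k;\ q_k-1].$$

Omitting the index $k$, direct multiplication and (A.1) give

$$\begin{aligned}\operatorname{sym}(XQ'\Pi)&=[-f;\ za-2u^\top f],\\ P&=[d;\ E-z+2u^\top d],\\ \operatorname{sym}(XQ\Pi)&=[-d-\tfrac12af;\ (q-1)z-2u^\top d-au^\top f],\\ \operatorname{sym}(P'Q'\Pi)&=[\tfrac12af;\ au^\top f-2|f|^2-za^2].\end{aligned}$$

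The first line equals $-P'$, and the other three sum to zero. Thus the matrix equations in (4.2) and (4.3) hold on each block.

The Schur complement of $I$ in $X_k+P_k/\tau$ is $M_k/\tau^2$, where

$$M_k:=\tau\big(E_k-(1-\tau)z_k\big)-D_k.\tag{A.2}$$

In particular, $M_k>0$ whenever $q_k\le1$ and $D_k<\tau^2z_k$.

### A.2 The orthogonality conditions

We use tracks of two kinds. A *simple* track has $a_k=0$ and $f_k\perp u_l$ for all $k,l$. A *doubled* track is used together with a copy in which $(a_k,f_k)$ is replaced by $(-a_k,-f_k)$.

Let $X_*,P',Q',P,Q$ be the direct sums of the corresponding blocks, over all tracks, copies and indices $k$. The last coordinates of the blocks form the second part of the partition. Let $\phi$ shift the blocks of each track cyclically, so that $(\phi M)_k=M_{k+1}$. Define

$$W_*:=-\sum_{j\ge0}\rho^j\phi^jQ,\qquad C:=Q',\qquad L:=\operatorname{span}\{\phi^hP,\ \phi^hP':0\le h<p\}.$$

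Then $X_*+P=\phi X_*$ and $W_*+Q=\rho\phi W_*$. The diagonal entries of $T_*$ are the numbers $s_k$, because the last entry of $Q_k$ is $\rho s_{k+1}-s_k$.

For every $h$ we have $\phi^hP'\bullet Q=0$ and $\phi^hP\bullet Q'=0$. On a simple track these products vanish term by term, and on a doubled track the two copies cancel. The remaining products are described by

$$\Gamma(h):=-\phi^hP'\bullet Q'=\sum s_l\big(4f_{l+h}^\top f_l+z_{l+h}a_{l+h}a_l-2a_lf_{l+h}^\top(u_{l+h}-u_l)\big),\tag{A.3}$$

$$\Lambda(h):=\phi^hX_*\bullet Q=\sum X_{l+h}\bullet Q_l,$$

where the sums run over all tracks, copies and indices $l$.

It is enough to find tracks with the following three properties.

1. $\Gamma(h)$ and $\Lambda(h)$ do not depend on $h$.
2. Exactly one block has $M_k=0$, and all others have $M_k>0$.
3. All blocks have $q_k>1-\tau$, except that, for separate stepsizes, exactly one has $q_k=1-\tau$.

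Indeed, $\phi^hP\bullet Q=\Lambda(h+1)-\Lambda(h)$, so property 1 gives $Q\perp L$. By uniqueness, $P',Q',P,Q$ are then the solutions of (4.2) and (4.3), and (b) holds. Constancy of $\Gamma$ gives $\phi C-C\perp L$. Also $\Gamma(0)>0$ as soon as some $f_k\ne0$, and then $C\not\perp L$. This is (a). Property 2 says that $X_*+P/\tau$ is positive semidefinite with a one-dimensional kernel. The eigenvalues of $-T_*^{-1}Q_{22}$ are the numbers $1-q_k$. Hence properties 2 and 3 give (c).

### A.3 The tracks

Positive numbers are the successive side lengths of a closed planar polygon if each is smaller than the sum of the others. We use this fact to satisfy (A.1), and always place one vertex at the origin.

We choose $p=2m+1$ large. We then choose $1-\rho>0$ and a weight $\delta>0$ small. The required strict inequalities are checked in the limit $\rho=1$, $\delta=0$, and they persist by continuity. Put

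$$\omega:=\frac{\tau^2}2,\qquad \chi:=1-\omega,\qquad \alpha:=\frac{\omega}{4+\omega},\qquad H:=4p^4\Big(3+\frac2{\omega\alpha^2}\Big).$$

Since $H$ grows only polynomially with $m$, we may require

$$m\ge3,\qquad \chi^{2m}<\omega,\qquad 128H^2\chi^{2m}<\tfrac12\omega\chi^m.\tag{A.4}$$

**Track 1** is simple and fixes the primal stepsize. Let $s_k:=\delta$ and $f_k:=f$, where $2|f|^2=\tau^2$. Put $z_0:=1$ and $z_1:=(1-\tau)(E_0+\tau)$, so that $M_0=0$ for every $\rho$. Let $z_1,\dots,z_p=1$ be an arithmetic progression.

At $\rho=1$ we have $z_1=1-\tau^3>1-\tau$ and $D_0=\tau^2+\tau^3$. For the remaining indices,

$$D_k=\tau^2+O(1/p),\qquad M_k=\tau^2\big(z_k-(1-\tau)\big)+O(1/p),\tag{A.5}$$

with constants depending only on $\tau$. For large $p$ these numbers are positive, and the lengths $\sqrt{D_k}$ form a polygon. Take its vertices as the $u_k$, in a plane orthogonal to $f$.

**Track 2** is simple, fixes the dual stepsize, and is included only for separate stepsizes. Let $s_1:=\delta(1-\tau)/\rho$ and $s_k:=\delta$ otherwise, and let $f_k:=(\delta/s_k)f$. Then $q_0=1-\tau$, and the other $q_k$ exceed $1-\tau$.

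Put $z_0:=1$ and $z_1:=1+\tau$. At $\rho=1$,

$$D_0=\tau^2,\qquad M_0=\tau^2(1+\tau),\qquad E_1-(1-\tau)z_1=\frac{\tau^4}{(1-\tau)^2}.$$

Choose $z_2$ so that $D_1=\frac12\tau^5/(1-\tau)^2$. Then $M_1>0$ and $z_2>(1-\tau)z_1>1-\tau$. Let $z_2,\dots,z_p=1$ be an arithmetic progression. Now (A.5) holds for the remaining indices, and we choose the $u_k$ as for Track 1.

Let $\Lambda_0(h)$ be the contribution of these tracks to $\Lambda(h)$. For fixed $p$ it is $O(\delta)$, uniformly for $\rho$ near one.

**Track 3** is doubled, with $s_k:=1/2$, and will make $\Lambda$ constant. Let $z_k:=\chi^{k-1}$ for $1\le k\le p$, so that $z_0=\chi^{2m}$. Let $a_k$ and $f_k$ vanish for $k\ne0$. Put $f_0:=(0,0,\frac12)^\top$ and $a_0:=\bar a$, where $\bar a>0$ is defined by

$$z_0(1+\bar a^2)=\tfrac12+\omega.$$

By (A.4), $\bar a^2>1/(2z_0)$. At $\rho=1$ we have $D_k=\omega z_k$ for $k\ne0$, and $D_0=\omega$. All $M_k$ are positive; in particular, $M_0>\tau-\omega$.

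Let $R$ be the $p$-periodic function with $R(h):=H(m-|h|)$ for $|h|\le m$, and define

$$w_h:=\frac{(6-2\rho)R(h)-4R(h-1)+\Lambda_0(h)}{\bar a}.\tag{A.6}$$

We take $u_k:=(\bar u_k,w_k)\in\mathbb R^2\times\mathbb R$, where the $\bar u_k$ are the vertices of a polygon with squared sides $D_k-(w_{k+1}-w_k)^2$.

To see that this polygon exists, let $\rho=1$ and $\delta=0$. Then

$$w_{k+1}-w_k=4\big(R(k+1)-2R(k)+R(k-1)\big)/\bar a.$$

This vanishes unless $k\in\{0,m,m+1\}$. For these three indices its square is at most $128H^2\chi^{2m}$, which is less than $D_k/2$ by (A.4). Thus all squared sides lie in $(0,\omega]$, and those with $k=0,1,2$ exceed $\omega/2$. The polygon inequalities follow. By (A.4) we also have $|w_k|<1$, so $|u_k|^2\le2p^2$.

By (A.3), the two copies together contribute $\bar\Gamma:=1+z_0\bar a^2<2$ to $\Gamma(0)$, and nothing to $\Gamma(h)$ for $h\ne0$.

**Track 4** is doubled, with $s_k:=1/2$ and $f_k:=0$, and will make $\Gamma$ constant. Put $\zeta:=\bar\Gamma/(\omega\alpha^2)$ and

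$$z_k:=\zeta,\quad a_k:=\sqrt\omega\quad(k\ne0),\qquad z_0:=\zeta(1+\tfrac12\omega),\quad a_0:=(1-\alpha)\sqrt\omega.$$

Then $z_0a_0=\zeta\sqrt\omega\,(1+\alpha)$. The two copies together contribute

$$\zeta\omega\sum_l\big(1+\alpha\mathbf 1_{l+h=0}\big)\big(1-\alpha\mathbf 1_{l=0}\big)=\zeta\omega p-\bar\Gamma\,\mathbf 1_{h=0}$$

to $\Gamma(h)$. The last term cancels the contribution of Track 3.

At $\rho=1$ we have $D_{-1}=\frac12\zeta\omega$, $D_0=(\frac32-\alpha^2)\zeta\omega$, and $D_k=\zeta\omega$ otherwise. Hence $0<D_k<\tau^2z_k$, and so $M_k>0$. The lengths $\sqrt{D_k}$ form a polygon, whose vertices $u_k$ satisfy $|u_k|^2\le\zeta p^2$.

**Track 5** is simple, with $s_k:=1$. For $i=3,4$, let $R_i(h):=\sum_lu_{l+h}^\top u_l$, computed on one copy of Track $i$. We choose the vectors of Track 5 so that its corresponding function is

$$R_5:=R-R_3-R_4.$$

For a $p$th root of unity $x$, write $\widehat R(x):=\sum_hR(h)x^h$, where the sum is over one period. The bounds on $|u_k|$ give $0\le\widehat R_3\le2p^4$ and $0\le\widehat R_4\le\zeta p^4$. Also

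$$\widehat R(x)=H\Big|\sum_{l=0}^{m-1}x^l\Big|^2\ge\frac H4.$$

This is clear for $x=1$. For $x\ne1$ it follows from $(1+x^m)\sum_{l<m}x^l=-x^{2m}$.

By the choice of $H$, $\widehat R_5>0$. The symmetric circulant matrix with entries $R_5(k-l)/p$ is therefore positive definite. Take $u_0,\dots,u_{p-1}$ with this Gram matrix. Then $|d_k|^2$ is a positive constant $D$. Put $z_k:=2D/\tau^2$. Let $f_k$ be a constant vector, in one additional dimension orthogonal to all the $u_l$, with

$$2|f_k|^2=D-(1-\rho)z_k.$$

This is possible when $1-\rho<\omega$. Equation (A.1) holds, and $M_k>0$ because $D<\tau^2z_k$.

**Proof of Lemma 4.2.** Properties 2 and 3 have been checked track by track. On Tracks 1, 2 and 5 the vector $s_lf_l$ is constant, so their contributions to (A.3) do not depend on $h$. The contributions of Tracks 3 and 4 have a constant sum. Thus $\Gamma$ is constant.

On Tracks 3, 4 and 5 we have $q_k=\rho$. The last diagonal entries of their blocks therefore contribute a constant to $\Lambda$. The off-diagonal entries contribute

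$$2\sum u_{l+h}^\top\big((3-\rho)u_l-2u_{l+1}-a_lf_l\big)=(6-2\rho)R(h)-4R(h-1)-\bar a\,w_h,$$

where each track is counted once. By (A.6) this equals $-\Lambda_0(h)$. Hence $\Lambda$ is constant, and property 1 holds. $\square$

**Remark** Combining (A.1) with $P\bullet Q=0$ gives

$$(\rho-1)\sum z_ks_k=\sum s_k\big(z_ka_k^2+2|f_k|^2+(4-q_k)|d_k|^2+2a_kf_k^\top d_k\big).\tag{A.7}$$

The left-hand side is negative. For a common stepsize all $q_k$ equal $\rho$, so only the last term on the right can be negative. That term comes from the off-diagonal block $\frac12a_kf_k$ of $\operatorname{sym}(P'Q'\Pi)$, and it is absent when the matrices are diagonal. $\diamond$
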